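# The Worst-Case Cost of Higher-Order Equivariant Output Linearisation

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariant filter linearises an equivariant output with third-order error by letting the output matrix depend on the measurement. This paper determines how many states are needed to go further. We consider $m$-dimensional systems with equivariant output whose error dynamics are linear in normal coordinates, as they are for group affine systems. We allow linear error models in any smooth coordinates or embedding, provided that the whole measurement is retained, the output matrix depends on it smoothly, and the state equation does not depend on it. For each fixed $k\ge2$, an error of order $k$ requires $\Theta(m^{\lfloor k/2\rfloor})$ states in the worst case, and this becomes $\Theta(m^{k-1})$ if either output equivariance or measurement dependence is removed. In particular, third order is the best that such models can guarantee with $o(m^2)$ states. For frame alignment with unknown scale along a generic path, seven states give third order and cannot give fourth.

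## 1 Introduction

The idea that linearisation error can be reduced by adding states goes back to Carleman [3]. Adjoining all monomials of degree less than $k$ to an $m$-dimensional state gives a linear model with error of order $k$ and $\Theta(m^{k-1})$ states. Germani *et al.* [4] built a polynomial extended Kalman filter on this construction. The number of states matters because it fixes the size of the Riccati equation.

Fliess and Kupka [5] characterised the systems that can be immersed exactly in finite-dimensional state-affine ones, and Belabbas [14] bounded the number of visible observables in an exact linear embedding of the dynamics. A separate line of work lets the output matrix depend on the measurement. Song and Speyer [6] did this for bearing measurements, and Mortari *et al.* [7] used the Cayley transform to make attitude determination exactly linear. Barfoot *et al.* [8] discuss the corresponding parameterisations of pose. In visual servoing, Malis [9] removed the quadratic error term by averaging the Jacobians at the current and target configurations. Barrau and Bonnabel [2] showed that group affine systems have exactly linear error dynamics in logarithmic coordinates, so that the remaining error lies in the output. For the equivariant filter (EqF), van Goor, Hamel and Mahony [1, Lemma 5.3] proved that every equivariant output has a measurement-dependent linearisation with third-order error and no additional states. This has been applied to visual-inertial odometry [10], and third order remains the figure quoted in recent work [11]. Van Goor and Forbes [12] address the nonlinearity by iterating the update. Liu and Shen [13] obtain exact linear embeddings for a class of group affine systems with time-invariant error dynamics and outputs in the defining matrix representation. We know of no earlier work that determines what equivariance saves at higher orders, or that shows third order to be a limit.

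In this paper, we determine the trade-off between order and dimension, up to constants that depend only on the order. The systems considered are those whose error dynamics are linear in normal coordinates. The models considered have the same form as in the EqF: they use the whole measurement, which may enter the output matrix smoothly but does not enter the state equation. Their coordinates are otherwise arbitrary, and may be redundant and time-varying. For fixed $k\ge2$, the worst-case number of states needed for an error of order $k$ is as follows (Theorem 7.1).

| | Output matrix independent of the measurement | Output matrix may depend on the measurement |
|---|---|---|
| Arbitrary output | $\Theta(m^{k-1})$ | $\Theta(m^{k-1})$ |
| Equivariant output | $\Theta(m^{k-1})$ | $\Theta(m^{\lfloor k/2\rfloor})$ |

The result of [1] is the upper bound for $k=3$ in the last entry. We show that equivariance reduces the Carleman dimension to its square root at every odd order, and that no choice of symmetry, lift, chart or embedding improves the exponent. The upper bound follows from a classical formula of Hermite and Obreshkov [15, 16]. The main work is the lower bound, which holds for an explicit group affine system along a single input signal known in advance. Exact models of the same system need $2^{\Theta(\sqrt m)}$ states. The proof uses ranks of coefficient matrices of iterated matrix products, an idea due to Nisan and Wigderson [17]. The additional step is a weighted sum over cycles that cancels the low-degree terms made available by the measurement.

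We illustrate the question with the alignment of an odometry frame to a positioning system. With known scale, a change of chart removes the cubic error completely. With unknown scale and a generic path, we show that no chart removes it.

In §2, the frame alignment problem is used to show why a lower bound must allow arbitrary coordinates. Notation and two preliminary facts are given in §3, and linear error models are defined in §4. The higher-order linearisation is derived in §5 and the lower bounds in §6. These are combined in §7. The example is revisited in §8, and §9 concludes the paper.

## 2 Motivating Example: Frame Alignment

Consider a vehicle whose monocular odometry reports a velocity $v\in\mathbb R^3$ in a frame of unknown orientation $R\in\mathbf{SO}(3)$ and unknown scale $s>0$. A satellite receiver measures its position $x$. With $Q=sR$, the noise-free system is

$$\dot Q=0,\qquad \dot x=Qv,\qquad y=x. \tag{1}$$

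The state lies in the seven-dimensional similarity group. The system is left-invariant, hence group affine, and its output is equivariant. Put $p(t)=\int_0^tv$, so that $y=Qp+x(0)$. The estimate that starts at $(I_3,0)$ predicts $\hat y=p$.

By [1], normal coordinates give a linear model with cubic error. If the scale is known, say $s=1$, one can do better. Use the Cayley coordinates [7, 8] given by $R=(I_3-g^\times)^{-1}(I_3+g^\times)$ and $w=(I_3-g^\times)x(0)$, where $g^\times$ is the cross product matrix of $g$. The six numbers $(g,w)$ are constant along trajectories, and

$$y-\hat y=-(y+\hat y)^\times g+w \tag{2}$$

holds exactly. If the scale is unknown, the same calculation gives

$$y-\hat y=-y^\times g-\hat y^\times(sg)+\hat y\,(s-1)+w,$$

which is exactly linear in the ten constants $(g,sg,s-1,w)$.

A nonzero cubic term in normal coordinates therefore does not establish a limit. It may disappear in another chart, or after a few states are added. A lower bound has to account for both possibilities.

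## 3 Preliminaries

We use the notation of [1]. A Lie group $\mathbf G$ with Lie algebra $\mathfrak g$ acts transitively on an $m$-dimensional manifold $\mathcal M$ by a right action $\phi$. Fix an origin $\xi^\circ\in\mathcal M$ and a linear isomorphism $\varepsilon\mapsto\varepsilon^\wedge$ from $\mathbb R^m$ onto a complement of the stabiliser algebra of $\xi^\circ$. The associated *normal coordinates* $\vartheta$ are defined by $\vartheta^{-1}(\varepsilon)=\phi(\exp(\varepsilon^\wedge),\xi^\circ)$.

A smooth function is $O(|\xi-\hat\xi|^k)$ if its Taylor coefficients of degree less than $k$ vanish at $\hat\xi$. This does not depend on the chart. The coefficient of $x^\ell$ in a power series $F(x)$ is written $[x^\ell]F$.

For a smooth curve $g:[0,1]\to\mathbb R^n$ and an integer $j\ge1$, the Hermite–Obreshkov formula [15, 16] states that

$$g(1)-g(0)=\sum_{i=1}^j\kappa_i\big(g^{(i)}(0)-(-1)^ig^{(i)}(1)\big)+\int_0^1\frac{(s^2-s)^j}{(2j)!}\,g^{(2j+1)}(s)\,\mathrm ds, \tag{3}$$

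where $\kappa_i=\binom ji(2j-i)!/(2j)!$. It is verified by integrating the last term by parts $2j$ times.

A smooth curve $s:[0,t_1]\to\mathbb R^\nu$ is called *generic* if no nonzero polynomial vanishes on its image. For any $t_1>0$, an example is $s_i(t)=e^{\lambda_it}-1$ with $\lambda_1,\dots,\lambda_\nu$ linearly independent over $\mathbb Q$. Indeed, distinct monomials in the functions $1+s_i$ are exponentials with distinct rates.

**Proposition 3.1.** *Let the matrix $M(s)$ and the vector $b(s)$ be polynomial in $s\in\mathbb R^\nu$. If $M(s)g=b(s)$ is solvable at every point of a generic curve, then it has a solution $g(s)$ that is rational in $s$. In particular, it has an analytic solution on some nonempty open set.*

*Proof.* Suppose there is no solution over the field of rational functions. Then there is a row vector $v(s)$ over this field with $vM=0$ and $vb\ne0$. After clearing denominators, $v$ is polynomial. The nonzero polynomial $vb$ vanishes wherever the system is solvable, which contradicts genericity. ∎

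## 4 Problem Description

### 4.1 Log-Linear Systems

Consider a smooth kinematic system

$$\dot\xi=f_u(\xi),\qquad y=h(\xi)\in\mathcal N\subset\mathbb R^n \tag{4}$$

on $\mathcal M$, where $\mathcal N$ is an embedded manifold. The output is *equivariant* if there is a right action $\rho$ of $\mathbf G$ on $\mathcal N$ with $h(\phi(X,\xi))=\rho(X,h(\xi))$.

Fix a smooth input $u$ on an interval $[0,t_1]$ with $t_1>0$. A *reference trajectory* is a solution $\hat\xi(t)$ of (4), and we write $\hat y=h(\hat\xi)$. In the EqF it is the pre-observer trajectory $\hat\xi=\phi(\hat X,\xi^\circ)$, where $\hat X(t)\in\mathbf G$ follows a lift of the system with zero correction. The error of another solution $\xi$ has coordinates $\varepsilon=\vartheta(\phi(\hat X^{-1},\xi))$.

We call the system *log-linear* if the lift and the normal coordinates can be chosen so that, for every input and reference trajectory,

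$$\dot\varepsilon=A^\circ_t\varepsilon \tag{5}$$

holds exactly near $\varepsilon=0$. Group affine systems are log-linear [2, Theorem 2]. Every system used below to prove a lower bound is group affine.

### 4.2 Linear Error Models

**Definition 4.1.** A *linear error model* of order $k\ge2$ and dimension $N$ along $(u,\hat\xi)$ consists of:

- a smooth map $(t,\xi)\mapsto z_t(\xi)\in\mathbb R^N$, defined near the graph of $\hat\xi$, with $z_t(\hat\xi(t))=0$;
- a matrix $A_t\in\mathbb R^{N\times N}$, continuous in $t$;
- for each $t$, a smooth vector-valued residual $\chi_t$, defined near $\hat y(t)$ in $\mathcal N$, that vanishes and has injective differential at $\hat y(t)$;
- for each $t$, a matrix $C_t(y)$ that is smooth in $y$ near $\hat y(t)$.

For each $t$, these must satisfy

$$\partial_tz_t(\xi)+\mathrm Dz_t(\xi)f_{u(t)}(\xi)=A_tz_t(\xi)+O(|\xi-\hat\xi(t)|^k), \tag{6}$$

$$\chi_t(h(\xi))=C_t(h(\xi))\,z_t(\xi)+O(|\xi-\hat\xi(t)|^k). \tag{7}$$

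The model is *standard* if $C_t$ does not depend on $y$. It is *exact* if both remainders are zero.

The EqF has $z_t=\vartheta\circ\phi_{\hat X(t)^{-1}}$, whatever the symmetry group, lift and chart. An extended Kalman filter in local or embedded coordinates $\iota$ has $z_t=\iota(\xi)-\iota(\hat\xi(t))$. Carleman truncations, the embeddings of [13] and both models of §2 are also covered. The model may be designed with knowledge of the entire input signal. The condition on $\chi_t$ says that no part of the measurement is discarded.

The following lemma expresses every later measurement in terms of the same $N$ functions of the initial state.

**Lemma 4.2.** *Consider a linear error model of order $k$. Fix $t$, and let $y=y(\xi_0)$ be the output at time $t$ from the initial state $\xi_0$. For every smooth real function $\varphi$ that is defined near $\hat y(t)$ and vanishes there, there is a smooth row vector $\gamma(y)$ such that*

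$$\varphi(y)=\gamma(y)\,z_0(\xi_0)+O(|\xi_0-\hat\xi(0)|^k). \tag{8}$$

*If the model is standard, then (8) holds with constant $\gamma$ after adding to $\varphi$ a smooth function that is $O(|y-\hat y(t)|^2)$.*

*Proof.* Let $\Psi_t$ be the transition matrix of $A_t$. The $\xi$-derivatives of the remainder in (6) are continuous in $(t,\xi)$, so its bound is uniform on $[0,t_1]$. Variation of constants gives

$$z_t(\xi(t))=\Psi_tz_0(\xi_0)+O(|\xi_0-\hat\xi(0)|^k).$$

Some of the components of $\chi_t$ form a chart of $\mathcal N$ centred at $\hat y(t)$. Hadamard's lemma therefore gives a smooth row vector $\eta$ with $\varphi=\eta\chi_t$. Multiply (7) by $\eta(y)$ and take $\gamma=\eta C_t\Psi_t$. For a standard model, multiply by the constant $\eta(\hat y(t))$ instead. ∎

## 5 Higher-Order Equivariant Output Linearisation

Equivariance makes every derivative of the output along a one-parameter subgroup a function of the output itself. For $V\in\mathfrak g$ and $y\in\mathcal N$, define

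$$\rho^{(i)}(y)[V]:=\frac{\mathrm d^i}{\mathrm ds^i}\Big|_{s=0}\rho(\exp(sV),y)\in\mathbb R^n.$$

This is a homogeneous polynomial of degree $i$ in $V$, with coefficients smooth in $y$.

**Lemma 5.1.** *Suppose the output is equivariant, let $\varepsilon$ be the error in normal coordinates, and put $V=\operatorname{Ad}_{\hat X^{-1}}\varepsilon^\wedge$. For every $j\ge1$, with $\kappa_i$ as in (3),*

$$y-\hat y=\sum_{i=1}^j\kappa_i\Big(\rho^{(i)}(\hat y)[V]-(-1)^i\rho^{(i)}(y)[V]\Big)+O(|\varepsilon|^{2j+1}). \tag{9}$$

*Proof.* The true state is $\xi=\phi(\exp(\varepsilon^\wedge)\hat X,\xi^\circ)=\phi(\exp V,\hat\xi)$. Hence the curve $g(s)=\rho(\exp(sV),\hat y)$ satisfies $g(0)=\hat y$ and $g(1)=y$. Since $g(s+s')=\rho(\exp(s'V),g(s))$, one has $g^{(i)}(s)=\rho^{(i)}(g(s))[V]$. Substitute this into (3). The integral is $O(|V|^{2j+1})$. ∎

The case $j=1$ is the equivariant output linearisation of [1].

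**Proposition 5.2.** *Along every reference trajectory, an $m$-dimensional log-linear system has a standard model of order $k$ and dimension $\binom{m+k-1}{k-1}-1$. If its output is equivariant, it also has a model of order $2j+1$ and dimension $\binom{m+j}{j}-1$ for every $j\ge1$.*

*Proof.* By (5), the derivative of a monomial in $\varepsilon$ is a linear combination of monomials of the same degree. The vector $z$ of all monomials of degrees $1$ to $j$ therefore satisfies (6) with no remainder, and it has $\binom{m+j}{j}-1$ entries. Take $\chi_t=y-\hat y(t)$. With $j=k-1$, Taylor expansion of the output gives the standard model. For an equivariant output, the sum in (9) has the form $C_t(y)z$. ∎

## 6 Lower Bounds

### 6.1 A System with an Oriented Volume Measurement

Let $\mathcal M=\mathbf G=\mathbf{GL}(2r)$, so that $m=4r^2$, and let $\phi(X,P)=PX$. Consider

$$\dot P=UP,\qquad h(P)=P_1\wedge\dots\wedge P_r, \tag{10}$$

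where $U\in\mathbb R^{2r\times2r}$ is the input and $P_i$ is the $i$th row of $P$. The output space $\mathcal N$ is the manifold of nonzero decomposable $r$-vectors. The output is equivariant for the linear action of $\mathbf G$ on $r$-vectors. The error $E=P\hat X^{-1}$ satisfies $\dot E=UE-EU$, and so does its logarithm. Thus the system is log-linear.

Let $S(t)\in\mathbb R^{r\times r}$ be any generic curve with $S(0)=0$. Use the input and reference trajectory

$$U(t)=\begin{pmatrix}0&\dot S(t)\\0&0\end{pmatrix},\qquad \hat P(t)=\begin{pmatrix}I_r&S(t)\\0&I_r\end{pmatrix}. \tag{11}$$

We use coordinates $(Y,c)\in\mathbb R^{r\times r}\times\mathbb R$ on an open subset of $\mathcal N$, where $(Y,c)$ stands for $e^c$ times the exterior product of the rows of $(I_r\ \ Y)$. Let the initial state $P$ be near the identity, with $r\times r$ blocks $P_{11},P_{12},P_{21},P_{22}$. At time $t$ the first $r$ rows of the state are $(I_r\ \ S)P$, where $S=S(t)$. The output therefore has coordinates

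$$Y=(P_{11}+SP_{21})^{-1}(P_{12}+SP_{22}),\qquad c=\log\det(P_{11}+SP_{21}). \tag{12}$$

The predicted output has coordinates $(S,0)$.

### 6.2 Reduction to a Power Series Identity

Let $S$ and $B$ now be $r\times r$ matrices of indeterminates, and define

$$\begin{aligned}Y(S,B)&=(I_r+SB)^{-1}S=\sum_{\ell\ge0}(-1)^\ell(SB)^\ell S,\\ c(S,B)&=\log\det(I_r+SB)=\sum_{\ell\ge1}\frac{(-1)^{\ell-1}}{\ell}\operatorname{tr}\big((SB)^\ell\big).\end{aligned} \tag{13}$$

Write $\equiv_k$ for equality of formal power series in $(S,B)$ up to terms of degree at least $k$ in $B$.

**Lemma 6.1.** *Suppose (10) has a model of order $k$ and dimension $N$ along (11). Then there are a column $\zeta(B)$ of $N$ polynomials with $\zeta(0)=0$, and a row $\gamma(S,Y,c)$ of $N$ power series, such that under the substitution (13)*

$$c\equiv_k\gamma(S,Y,c)\,\zeta(B). \tag{14}$$

*If the model is standard, one can instead obtain*

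$$c+\psi(S,Y-S,c)\equiv_k\gamma(S)\,\zeta(B), \tag{15}$$

*where every term of the power series $\psi$ has total degree at least two in its last two arguments.*

*Proof.* Apply Lemma 4.2 with $\varphi=c$. Both $Y-S$ and $c$ in (12) vanish at $P=I_{2r}$, so $\gamma$ may be replaced by its Taylor polynomial of degree less than $k$ in $(Y-S,c)$.

Equation (8) then says that the Taylor coefficients of degree less than $k$ in $P-I_{2r}$ agree on the two sides. This is a finite linear system for the coefficients of $\gamma$. The function $z_0$ does not depend on $t$, and the Taylor coefficients of (12) at $P=I_{2r}$ are polynomials in $S$. The linear system is therefore polynomial in $S$, and it is solvable at every point of the generic curve. By Proposition 3.1, it has a solution that is analytic in $S$ near some matrix $S_0$.

Restrict the initial state to

$$P(B)=\begin{pmatrix}I_r&-S_0\\0&I_r\end{pmatrix}\begin{pmatrix}I_r&0\\B&I_r\end{pmatrix}\begin{pmatrix}I_r&S_0\\0&I_r\end{pmatrix},$$

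and let $\zeta(B)$ be the Taylor polynomial of degree less than $k$ of $z_0(P(B))$. Direct multiplication gives

$$(I_r\ \ S_0+S)\,P(B)=(I_r+SB)\,\big(I_r\ \ S_0+Y(S,B)\big).$$

Thus, once $S$ and $Y$ are measured from $S_0$, (12) becomes (13). Expanding the analytic coefficients in $S$ gives (14).

For a standard model, use the second part of Lemma 4.2. The unknowns are now the constant $\gamma$ and the Taylor coefficients of degrees $2$ to $k-1$ of the added function. They again enter linearly, and the same argument gives (15). ∎

### 6.3 Coefficient Matrices

Choose disjoint sets $H_1,\dots,H_L\subset\{1,\dots,r\}$, each of size $q\ge1$, and put $d=q^2$. For a nonempty set $J\subset\{1,\dots,L\}$, let

$$\mathcal A_J=\prod_{i\in J}(H_i\times H_i).$$

Its elements are written $\alpha=(\alpha_i)_{i\in J}$, with $\alpha_i=(a_i,b_i)$, and $\beta=(\beta_i)_{i\in J}$.

A *cycle on $J$* is a permutation of $J$ with a single orbit. For a cycle $\sigma$ on $J$ and a power series $F(S,B)$, let $[F]_\sigma$ be the $\mathcal A_J\times\mathcal A_J$ matrix whose $(\alpha,\beta)$ entry is the coefficient in $F$ of

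$$\prod_{i\in J}S_{b_i,\,a_{\sigma(i)}}\ \prod_{i\in J}B_{\beta_i}. \tag{16}$$

We need corresponding matrices for a power series $\Gamma(S,Y,B)$ in three independent matrices. For a cycle $\tau$ on $K$ and a subset $W\subset K$, let $T_{\tau,W}$ be the $\mathcal A_K\times\mathcal A_K$ matrix whose $(\alpha,\beta)$ entry is the coefficient in $\Gamma$ of

$$\prod_{i\in W}Y_{b_i,\,a_{\tau(i)}}\ \prod_{i\in K\setminus W}S_{b_i,\,a_{\tau(i)}}\ \prod_{i\in K}B_{\beta_i}.$$

For nonempty $K\subset J$, let $\sigma_K$ be the cycle on $K$ obtained from $\sigma$ by skipping the elements outside $K$. Let $\mathrm{Id}_J$ be the identity matrix indexed by $\mathcal A_J$, with $\mathrm{Id}_\emptyset=1$.

**Lemma 6.2.** *Let $\sigma$ be a cycle on $J$. Under the substitution (13), the following hold.*

1. *$[c]_\sigma=(-1)^{|J|-1}\mathrm{Id}_J$.*
2. *$[cF]_\sigma=0$ for every power series $F(S,B)$ with zero constant term.*
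3. *For every power series $\Gamma(S,Y,B)$,*

$$[\Gamma]_\sigma=\sum_{\emptyset\ne K\subset J}(-1)^{|J\setminus K|}\sum_{\substack{W\subset K\\ \sigma(K\setminus W)\subset K}}T_{\sigma_K,W}\otimes\mathrm{Id}_{J\setminus K}. \tag{17}$$

*In particular, $[\Gamma]_\sigma=0$ if $\Gamma$ does not depend on its third argument.*

*Proof.* Call a product of entries taken alternately from $S$ and $B$ a *walk* if the column index of each factor is the row index of the next. By (13), $Y_{ba}$ is the sum of all walks from $b$ to $a$ that begin and end with an entry of $S$, with one minus sign for each entry of $B$. The series $c$ is a weighted sum of closed walks.

The factors of (16) are distinct indeterminates. For each $i\in J$, exactly one $S$-factor has its column index in $H_i$, and that index is $a_i$. We say that this factor *enters* $i$. Exactly one $S$-factor has its row index in $H_i$, and that index is $b_i$. We say that it *leaves* $i$. The only $B$-factor with indices in $H_i$ is $B_{\beta_i}$. Suppose a walk from $Y$ or $c$ divides (16) and contains $B_{\beta_i}$. Then this factor lies between the factors entering and leaving $i$, and hence $\beta_i=\alpha_i$.

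It follows that a closed walk dividing (16) follows $\sigma$ and uses every factor of (16). This proves part 2. Such a walk exists exactly when $\alpha=\beta$. It then occurs $|J|$ times in $\operatorname{tr}((SB)^{|J|})$, once for each starting point. This proves part 1.

For part 3, consider any way in which a monomial of $\Gamma$ produces (16) when each of its $Y$-factors is replaced by a walk. Let $K$ be the set of $i$ for which $B_{\beta_i}$ is an explicit factor of that monomial. For $i\in J\setminus K$, the factor $B_{\beta_i}$ lies inside a walk. Hence $\alpha_i=\beta_i$, and this walk contains the factors entering and leaving $i$. For $i\in K$, no walk can pass through $i$. The set $K$ is nonempty, since otherwise every $S$-factor would lie in a walk and have a predecessor there, whereas each walk has a first factor.

The cycle $\sigma$ is thus cut into $|K|$ arcs, one from each $i\in K$ to $\sigma_K(i)$. Each arc is supplied by exactly one factor of the monomial. That factor is the entry of $Y$ or of $S$ with indices $(b_i,a_{\sigma_K(i)})$, and an entry of $S$ is possible only if $\sigma(i)\in K$. Let $W$ be the set of $i\in K$ whose arcs are supplied by $Y$.

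Conversely, if $\alpha$ and $\beta$ agree outside $K$, then each such pair $(K,W)$ produces (16) in exactly one way, with sign $(-1)^{|J\setminus K|}$. This is (17). ∎

### 6.4 The Rank Bound

The identity factors in (17) show how the measurement helps. A matrix of small rank on a small set $K$ becomes a matrix of large rank on $J$. The next proof combines all cycles in such a way that every term with $|K|<j$ cancels.

**Theorem 6.3.** *Let $j\ge1$. Every linear error model of order $2j$ for the system (10) along (11) has dimension*

$$N\ \ge\ 4^{1-j}\Big\lfloor\frac r{2j-1}\Big\rfloor^{2j}.$$

*Proof.* Take $L=2j-1$ and $q=\lfloor r/L\rfloor$. We may assume $q\ge1$. With $\gamma$ and $\zeta$ as in (14), put

$$\Gamma(S,Y,B)=\gamma(S,Y,0)\,\zeta(B).$$

Fix $K$. Each of the $N$ components of $\zeta$ defines a vector indexed by $\beta\in\mathcal A_K$, namely its coefficients of $\prod_{i\in K}B_{\beta_i}$. Every row of every $T_{\tau,W}$ with $\tau$ a cycle on $K$ lies in the span of these $N$ vectors. Hence any linear combination of these matrices has rank at most $N$.

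The monomial (16) has degree $|J|<2j$ in $B$, so $[\,\cdot\,]_\sigma$ may be applied to (14). Since $\zeta(0)=0$, Lemma 6.2(2) removes the terms of $\gamma$ that contain $c$. Let a bar denote extension of a matrix to $\mathcal A_{\{1,\dots,L\}}$ by the Kronecker product with an identity matrix, and let $\mathrm{Id}$ be the identity of size $d^L$. For every nonempty $J$ and every cycle $\sigma$ on $J$, we obtain

$$(-1)^{|J|-1}\,\mathrm{Id}=\sum_{\emptyset\ne K\subset J}(-1)^{|J\setminus K|}\sum_{\substack{W\subset K\\ \sigma(K\setminus W)\subset K}}\overline T_{\sigma_K,W}. \tag{18}$$

For $1\le\ell\le L$, define

$$w_\ell=[x^L]\,x^\ell(1+x)^{j-1}=\binom{j-1}{\ell-j},$$

which is zero for $\ell<j$. Multiply (18) by $(L-|J|)!\,w_{|J|}$ and sum over all pairs $(J,\sigma)$.

There are $\binom L\ell(\ell-1)!$ pairs with $|J|=\ell$. The left side of the sum is therefore $\mathrm{Id}$ multiplied by

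$$L!\sum_{\ell=j}^{L}\binom{j-1}{\ell-j}\frac{(-1)^{\ell-1}}{\ell}=(-1)^{j-1}L!\int_0^1x^{j-1}(1-x)^{j-1}\,\mathrm dx\ \ne\ 0.$$

On the right side, fix a set $K$ of size $p$, a cycle $\tau$ on $K$, and $W\subset K$. The cycles whose identities (18) contain $\overline T_{\tau,W}$ are obtained from $\tau$ by inserting a possibly empty list of new elements after each element of $W$. To insert $s$ elements in total, choose an ordered list of $s$ distinct elements outside $K$ and divide it into $|W|$ consecutive, possibly empty, pieces. The number of ways is

$$\frac{(L-p)!}{(L-p-s)!}\ [x^s](1-x)^{-|W|}.$$

Each carries the factor $(-1)^s(L-p-s)!\,w_{p+s}$. The total coefficient of $\overline T_{\tau,W}$ is thus

$$(L-p)!\sum_{s=0}^{L-p}w_{p+s}\,[x^s](1+x)^{-|W|}=(L-p)!\ [x^L]\,x^p(1+x)^{j-1-|W|}.$$

If $p\le j-1$, then also $|W|\le j-1$. In that case $x^p(1+x)^{j-1-|W|}$ is a polynomial of degree at most $2j-2<L$, and the coefficient is zero.

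Only sets with $|K|\ge j$ remain. Collecting the terms for each $K$ gives

$$\mathrm{Id}=\sum_{|K|\ge j}\overline R_K,\qquad \operatorname{rank}R_K\le N. \tag{19}$$

Each summand has rank at most $Nd^{L-|K|}\le Nd^{L-j}$. A set of size $2j-1$ has $4^{j-1}$ subsets of size at least $j$. Hence $d^L\le4^{j-1}Nd^{L-j}$, as required. ∎

**Corollary 6.4.** *For $r\ge4$ and $m=4r^2$, the least dimension of an exact linear error model for (10) along (11) lies between $2^{\sqrt m/8}$ and $2^{2\sqrt m}$.*

*Proof.* An exact model has every order. Take $j=\lfloor(r+4)/8\rfloor$, so that $r\ge4(2j-1)$. Theorem 6.3 gives $N\ge4^{j+1}\ge2^{r/4}$. For the upper bound, the $\binom{2r}{r}^2\le2^{4r}$ minors of $P$ of size $r$ obey a linear differential equation, and they include the components of the output. Subtracting their reference values gives an exact model. ∎

### 6.5 Standard Models and General Outputs

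The saving in Proposition 5.2 uses both measurement dependence and output equivariance. The next two results show that neither is sufficient alone.

**Proposition 6.5.** *Every standard model of order $k$ for (10) along (11) has dimension $N\ge\lfloor r/(k-1)\rfloor^{2(k-1)}$.*

*Proof.* Take $L=k-1$ and $q=\lfloor r/L\rfloor$, and assume $q\ge1$. Let $\sigma$ be a cycle on $\{1,\dots,L\}$, and apply $[\,\cdot\,]_\sigma$ to (15). A term of $\psi$ that contains $c$ has a further factor with zero constant term, so it contributes nothing by Lemma 6.2(2). The other terms are series in $S$ and $Y$ alone, and contribute nothing by Lemma 6.2(3). Hence $(-1)^{L-1}\mathrm{Id}=[\gamma(S)\zeta(B)]_\sigma$. The right side is a sum of $N$ matrices of rank at most one, so $N\ge d^L$. ∎

**Proposition 6.6.** *For $m\ge3$ and $k\ge2$, there is a log-linear system on $\mathbb R^m$ with polynomial output, and a reference trajectory, along which every linear error model of order $k$ has dimension $N\ge\binom{m+k-3}{k-1}$.*

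*Proof.* The system $\dot x=Ux+v$ is log-linear for the translation action. Give it the output $y=x_1^{k-1}+x_m$. Let $(s_2,\dots,s_{m-1})$ be a generic curve starting at zero. Choose the input so that $\dot x_1=\sum_{i=2}^{m-1}\dot s_ix_i$ and all other coordinates are constant. Take the zero reference trajectory.

For an initial state $x$ with $x_m=0$, the output at time $t$ is the form

$$F_t(x)=\Big(x_1+\sum_{i=2}^{m-1}s_i(t)x_i\Big)^{k-1}.$$

Apply Lemma 4.2 with $\varphi(y)=y$. Since $\gamma(F_t(x))-\gamma(0)=O(|x|^{k-1})$, we get $F_t(x)=\gamma(0)z_0(x)+O(|x|^k)$ on $x_m=0$. All the forms $F_t$ therefore lie in the span of the degree $k-1$ parts of the $N$ components of $z_0|_{x_m=0}$.

The coefficients of $F_t$ are nonzero multiples of distinct monomials in $s(t)$. By genericity, they are linearly independent functions of $t$. Hence the $F_t$ span all forms of degree $k-1$ in $m-1$ variables, a space of dimension $\binom{m+k-3}{k-1}$. ∎

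## 7 Optimal Model Dimension

Let $N_k(m)$ be the least number $N$ with the following property: every log-linear system of dimension at most $m$ with equivariant output has, along every reference trajectory, a linear error model of order $k$ and dimension at most $N$. Define $N_k^{\mathrm{std}}(m)$ in the same way with standard models only. Define $N_k^{\mathrm{any}}(m)$ with all models allowed and with arbitrary smooth outputs.

**Theorem 7.1.** *Let $m\ge3$, $k\ge2$ and $j=\lfloor k/2\rfloor$. Then*

$$4^{1-j}\Big\lfloor\frac{\sqrt m}{4j-2}\Big\rfloor^{2j}\ \le\ N_k(m)\ \le\ \binom{m+j}{j}-1.$$

*For fixed $k$ and $m\to\infty$,*

$$N_k(m)=\Theta(m^{\lfloor k/2\rfloor}),\qquad N^{\mathrm{std}}_k(m)=\Theta(m^{k-1}),\qquad N^{\mathrm{any}}_k(m)=\Theta(m^{k-1}).$$

*The same statements hold if the systems are restricted to be group affine.*

*Proof.* The upper bounds follow from Proposition 5.2, since $2j+1\ge k$. For the lower bounds on $N_k$ and $N_k^{\mathrm{std}}$, we may assume $m\ge4$ and use the system (10) with $r=\lfloor\sqrt m/2\rfloor$. A model of order $k$ also has order $2j$, so Theorem 6.3 gives the bound on $N_k$. Proposition 6.5 gives the bound on $N_k^{\mathrm{std}}$. Proposition 6.6 gives the bound on $N_k^{\mathrm{any}}$. ∎

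The upper bound of Proposition 5.2 for standard models holds for arbitrary outputs, which completes the table in §1. In particular, $N_3(m)\le m$ while $N_4(m)=\Theta(m^2)$. Fifth order also costs $\Theta(m^2)$ states, as does third order with a standard model.

**Remark 7.2.** The linearisation of (10) along (11) is observable, so the lower bound does not rest on a degenerate trajectory. By (12), an initial variation $Z$ changes the output by

$$\delta Y=Z_{12}+SZ_{22}-Z_{11}S-SZ_{21}S,\qquad \delta c=\operatorname{tr}(Z_{11}+SZ_{21}).$$

If these vanish on a generic curve, they vanish for all $S$. The first then forces $Z$ to be a multiple of the identity, and the second forces $Z=0$.

**Remark 7.3.** The lower bounds do not cover models in which the measurement enters the state equation, as it does in linearisation by output injection [18]. Some such restriction is necessary. For (10), the matrix $\operatorname{Ad}_{E^{-1}}-\mathrm{id}$ obeys a linear equation, and

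$$\frac{\mathrm d}{\mathrm dt}h(E)=\rho^{(1)}(h(E))\big[(\operatorname{Ad}_{E^{-1}}-\mathrm{id})U\big],\qquad h(E)=\rho(\hat X^{-1},y).$$

Together with local coordinates of $h(E)$, this matrix gives an exact representation $\dot z=A_t(y)z$ with at most $m^2+m$ states. Unlike the EqF model, it cannot be propagated between measurements.

## 8 Example Revisited: Frame Alignment

The bound of Theorem 6.3 exceeds $m$ only in high dimension. The example of §2 shows that third order is already the limit for a model with $m$ states when $m=7$.

**Proposition 8.1.** *Consider the system (1) with unknown scale, a generic path $p(t)$, and the reference trajectory starting at $(I_3,0)$. It has a model of order three with seven states and an exact model with ten states. It has no model of order four with at most seven states.*

*Proof.* The two models are given by [1] and §2. Suppose there is a model of order four with $N\le7$.

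Apply Lemma 4.2 to the components of $y-\hat y$, and then Proposition 3.1 as in the proof of Lemma 6.1. This gives a point $p_0$ and an analytic $3\times N$ matrix $\gamma$ such that, for all $p$ near $p_0$,

$$y-p=\gamma(p,y-p)\,z_0(Q,x),\qquad y=Qp+x, \tag{20}$$

up to terms of degree at least four in $(Q-I_3,x)$. The terms linear in $x$ show that $\gamma(p_0,0)$ has rank three.

Restrict to $x=(I_3-Q)p_0$, so that $y-p=(Q-I_3)(p-p_0)$. Write $\zeta(Q)$ for the restriction of $z_0$. From now on, functions on the four-dimensional group of scaled rotations are taken modulo $O(|Q-I_3|^4)$. At $p=p_0$, (20) reads $\gamma(p_0,0)\zeta=0$. The components of $\zeta$ therefore span a space $\mathcal F$ of dimension at most four. Differentiating (20) with respect to $p$ at $p_0$ gives

$$Q-I_3=Z-M(Q-I_3),$$

where $Z$ and $M$ are $3\times3$ matrices with entries in $\mathcal F$.

The linear part of $Z$ is that of $Q-I_3$. Hence $\mathcal F$ has dimension four, and each of its elements is determined by its linear part. It follows that $Z=\mu I_3+\omega^\times$, where $(\mu,\omega)\in\mathbb R\times\mathbb R^3$ are local coordinates that form a basis of $\mathcal F$. In particular, $M$ is linear in $(\mu,\omega)$.

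Since $(I_3+M)Q=I_3+M+Z$ and $QQ^\top=s^2I_3$, we have

$$(I_3+M+Z)(I_3+M+Z)^\top=s^2(I_3+M)(I_3+M)^\top.$$

Write $s^2=1+\nu_1+\nu_2+\nu_3$, with $\nu_i$ homogeneous of degree $i$ in $(\mu,\omega)$. Comparing terms of degree one gives $\nu_1=2\mu$. Degrees two and three give

$$ZM^\top+MZ^\top+ZZ^\top=\nu_2I_3+2\mu(M+M^\top), \tag{21}$$

$$0=\nu_3I_3+\nu_2(M+M^\top)+2\mu MM^\top. \tag{22}$$

Set $\mu=0$ in (21), and multiply by $\omega^\top$ on the left and by $\omega$ on the right. The left side vanishes, so $\nu_2(0,\omega)=0$. Thus $\nu_2=2\mu\lambda$ for a linear form $\lambda$. Put $M'=M+\lambda I_3$. By (22), $M'M'^\top$ is a multiple of $I_3$ whenever $\mu\ne0$, and by continuity everywhere.

The function $\omega\mapsto\det M'(0,\omega)$ is odd, so it vanishes at some unit vector $\omega$. At this point $M'M'^\top$ is a singular multiple of $I_3$. Hence $M'=0$ and $M=-\lambda I_3$. Equation (21) then reduces to $\omega^\times(\omega^\times)^\top=0$, which is impossible for a unit vector. ∎

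## 9 Conclusion

This paper determines the worst-case growth in the number of states needed to raise the linearisation order of the equivariant filter, for log-linear systems and the models of Definition 4.1. Its contributions are:

- A linearisation of every equivariant output with error of order $2j+1$, using only monomials of degree at most $j$.
- A matching lower bound of $\Omega(m^j)$ states for order $2j$, valid for every choice of symmetry, chart and embedding. Third order is therefore the best that can be guaranteed below quadratic dimension.
- A proof that the saving over Carleman linearisation requires both output equivariance and a measurement-dependent output matrix.
- A seven-dimensional navigation example in which, along generic paths, no chart gives fourth order.

These results concern the noise-free linear model along a reference trajectory, and make no claim about closed-loop or statistical performance. The constants in the upper and lower bounds do not match. The system that attains the exponent has a noncompact symmetry group, and we have not determined whether the exponent is smaller for compact groups.

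## References

[1] P. van Goor, T. Hamel and R. Mahony. Equivariant filter (EqF). *IEEE Transactions on Automatic Control*, 68(6):3501–3512, 2023. arXiv:2010.14666.

[2] A. Barrau and S. Bonnabel. The invariant extended Kalman filter as a stable observer. *IEEE Transactions on Automatic Control*, 62(4):1797–1812, 2017.

[3] T. Carleman. Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. *Acta Mathematica*, 59:63–87, 1932.

[4] A. Germani, C. Manes and P. Palumbo. Polynomial extended Kalman filter. *IEEE Transactions on Automatic Control*, 50(12):2059–2064, 2005.

[5] M. Fliess and I. Kupka. A finiteness criterion for nonlinear input–output differential systems. *SIAM Journal on Control and Optimization*, 21(5):721–728, 1983.

[6] T. L. Song and J. L. Speyer. A stochastic analysis of a modified gain extended Kalman filter with applications to estimation with bearings only measurements. *IEEE Transactions on Automatic Control*, 30(10):940–949, 1985.

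[7] D. Mortari, F. L. Markley and P. Singla. Optimal linear attitude estimator. *Journal of Guidance, Control, and Dynamics*, 30(6):1619–1627, 2007.

[8] T. D. Barfoot, J. R. Forbes and G. M. T. D'Eleuterio. Vectorial parameterizations of pose. *Robotica*, 40(7), 2022.

[9] E. Malis. Improving vision-based control using efficient second-order minimization techniques. In *IEEE International Conference on Robotics and Automation*, 2004.

[10] P. van Goor and R. Mahony. EqVIO: An equivariant filter for visual-inertial odometry. *IEEE Transactions on Robotics*, 39(5), 2023. arXiv:2205.01980.

[11] A. Lunawat, P. van Goor, F. Dellaert and S. B. Williams. Equivariant filter design for acoustic and depth aided inertial navigation systems. arXiv:2609.19742, 2026.

[12] P. van Goor and J. R. Forbes. The iterative equivariant filter. arXiv:2609.12328, 2026.

[13] C. Liu and Y. Shen. Global observer design for a class of linear observed systems on groups. arXiv:2507.18493, 2025.

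[14] M.-A. Belabbas. Visible and hidden observables in super-linearization. arXiv:2211.02739, 2022.

[15] C. Hermite. Sur la formule d'interpolation de Lagrange. *Journal für die reine und angewandte Mathematik*, 84:70–79, 1878.

[16] N. Obreshkov. Neue Quadraturformeln. *Abhandlungen der Preussischen Akademie der Wissenschaften, Mathematisch-Naturwissenschaftliche Klasse*, no. 4, 1940.

[17] N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6:217–234, 1997.

[18] A. J. Krener and A. Isidori. Linearization by output injection and nonlinear observers. *Systems & Control Letters*, 3(1):47–52, 1983.
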